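\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Xc}{\mathcal X}
\newcommand{\one}{\bm 1}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Utility Bound for Non-Trapping Frame-Based Multi-User MIMO Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the utility bound of Ouyang, Prasad and Rangarajan for frame-based downlink multi-user MIMO scheduling with hybrid channel information. The original argument imports a description of the throughput region and an exponential concentration bound from the theory of Markov Decision Processes. We replace both by elementary linear algebra, and finish with a single drift inequality. We require that the actions in states of zero frequency, which the original policy leaves arbitrary, do not trap the system among those states. Choosing them uniformly at random suffices, and every deterministic stationary policy that is average-optimal from all initial states is covered. An example shows that the bound is false if these actions are left unrestricted.
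\end{abstract}

\noindent{\bf Keywords:} {\small Frame-based Policy, Linear Programming, Markov Decision Process, Multi-User MIMO}

\section{Introduction}

In the multi-user MIMO (MU-MIMO) downlink, channel state information is useful to the base station even when it is outdated \cite{MAT}. Ouyang, Prasad and Rangarajan \cite{OPR} considered a base station that receives coarse current estimates from every user, and fine delayed estimates from the users it schedules. A scheduling decision then affects the information available later, and the system is a Markov Decision Process (MDP). Their scheduler keeps one virtual queue per user. Once per frame of $T$ intervals, it solves a queue-weighted linear program (LP) over state-action frequencies. Their main theorem states that, for large $T$, the resulting utility is at most $BT/V$ below the best utility in the $\epsilon$-interior of the throughput region. Here $B$ is a constant and $V$ is a free parameter.

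The proof in \cite{OPR}, which is the only one we know of, follows the state-action frequency method of \cite{JMMM} (see also \cite{CLM}). It takes three facts from the theory of weakly communicating MDPs, for which see \cite{MT,Put}: the throughput region is the image of the state-action polytope, the LP has a solution with a deterministic policy, and the empirical rates of that policy concentrate exponentially fast. It then uses a strictly feasible comparison vector to show that the virtual queues are strongly stable. Related control problems have been analyzed through forced renewals \cite{NS}, through LP duality and bias functions \cite{Cheung}, and through fluid limits \cite{BVW}.

In this paper we show that none of these tools is needed. The LP objective is constant on the affine space cut out by the equality constraints and by the zero coordinates of an optimal solution. As long as the policy can reach the support of that solution from every state, its expected frequencies over a frame satisfy the same equations up to $O(1/T)$. The frame therefore earns the LP value up to $O(1/T)$ per unit of weight. Since there are finitely many supports, one constant serves for all queue lengths. Our contributions are the following.

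$\bullet$ We prove the bound of \cite[Theorem 1]{OPR} from first principles, for every frame length $T\geq C/\epsilon$, where $C$ depends only on the MDP. The LP solution may be any optimal one, deterministic or randomized. The frame policies are assumed to have the reachability property just mentioned, which we call \emph{non-trapping}.

$\bullet$ We show that this assumption, which is not stated in \cite{OPR}, cannot be dropped. With arbitrary actions outside the support, the bound fails in a three-user system. On the other hand, every optimal LP solution yields a non-trapping policy, and a deterministic stationary policy is non-trapping exactly when it is average-optimal from all initial states.

The individual devices are classical. Approximate balance of expected frequencies is used in \cite{Derman,MT}. Bounding the distance to a linear space by a residual is the elementary equality case of Hoffman's bound \cite{Hoffman}. The need to steer a communicating MDP towards the support of an LP solution is known \cite{FS,Put}. The queueing step is Neely's drift-plus-penalty argument with mean rate stability \cite{Neely}, applied to the frame drift used in \cite{OPR}. What we add is their combination into a short proof.

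Throughout, $(\cdot)^\top$ and $(\cdot)^\dagger$ denote the transpose and the conjugate transpose, and $\|\cdot\|$ and $\|\cdot\|_1$ the Euclidean and $\ell_1$ norms. The order $\preceq$ and the positive part $(\cdot)^+$ act componentwise, and $\one$ is the all-ones vector.

\section{System Model and Problem Formulation}

\subsection{Joint Scheduling and Channel Feedback}

We recall the model of \cite{OPR}. A base station serves $N$ users, whose channels are independent across users and i.i.d.\ across intervals. In each interval it observes a coarse estimate of every channel and then schedules one pair of users. Fine estimates for that pair arrive at the end of the interval. All estimates lie in finite codebooks.

For each pair the base station keeps a \emph{record}, consisting of the pair's coarse and fine estimates from the last interval in which it was scheduled. Scheduling a pair overwrites its record and leaves the others unchanged. The initial records come from a set-up phase in which each pair is scheduled once. The service rates of the scheduled users are conditional expectations given their record and their current coarse estimates, and all other users get rate zero.

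\subsection{System State and Throughput Region}

The state $s$ lists all records and all current coarse estimates, each ranging over the values that occur with positive probability. The action $a$ is a pair of users. We obtain an MDP with finite state set $\Sc$, finite action set $\Ac$, transition probabilities $P(s\mid s',a)$ and rate vectors $\bm R(s,a)\in[0,R_{\max}]^N$. The proof of the utility bound uses nothing else about the system.

A throughput vector is a limit, possibly along a subsequence, of $\frac1J\sum_{k<J}E[\bm R(s[k],a[k])]$ under some policy, which may be randomized and history dependent. The throughput region $\Lambda$ is the closed convex hull of these vectors. The aim is to maximize over $\Lambda$ a utility $U:[0,\infty)^N\to[0,\infty)$ that is continuous, concave and componentwise non-decreasing.

\section{Frame-based scheduling policy}

Fix $V>0$, $r_{\max}>0$ and a frame length $T$. Frame $\tau\geq0$ consists of the intervals $\tau T,\dots,(\tau+1)T-1$.

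\subsection{Virtual Queue and Virtual Arrival Process}

At the start of frame $\tau$ the scheduler picks
\begin{equation}\label{eq:arr}
\bm r^*[\tau]\in\arg\max_{\bm 0\preceq\bm r\preceq r_{\max}\one}\big\{VU(\bm r)-\bm Q[\tau T]^\top\bm r\big\}.
\end{equation}
The virtual queues start from $\bm Q[0]=\bm 0$, and in each interval $k$ of frame $\tau$ they evolve as
\begin{equation}\label{eq:queue}
\bm Q[k+1]=\big(\bm Q[k]-\bm R^{\rm frame}[k]\big)^++\bm r^*[\tau].
\end{equation}
Here $\bm R^{\rm frame}[k]=\bm R(s[k],a[k])$ is the service under the policy described next.

\subsection{State-action frequency approach}

For $\bm x\in\mathbb R^{\Sc\times\Ac}$ define the linear maps
\[
\bm R(\bm x)=\sum_{s,a}x(s,a)\bm R(s,a),\qquad
(\partial\bm x)(s)=\sum_a x(s,a)-\sum_{s',a}P(s\mid s',a)\,x(s',a).
\]
The state-action polytope $\Xc$ is the set of probability vectors $\bm x$ with $\partial\bm x=\bm 0$. With weights $\bm q=\bm Q[\tau T]$, the scheduler finds an optimal solution $\bm x^*$ of the LP
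\begin{equation}\label{eq:LP}
g(\bm q)=\max_{\bm x\in\Xc}\ \bm q^\top\bm R(\bm x).
\end{equation}
Let $\Sc^*=\{s:\sum_a x^*(s,a)>0\}$. During the frame, in a state $s\in\Sc^*$, the scheduler takes action $a$ with probability $x^*(s,a)/\sum_{a'}x^*(s,a')$. In a state $s\notin\Sc^*$ it draws uniformly from a non-empty set of actions assigned to $s$, which may be a single action.

We call a stationary policy \emph{non-trapping for $\bm q$} if it arises in this way from some optimal $\bm x^*$ and reaches $\Sc^*$ with positive probability from every state. Section~\ref{sec:trap} discusses this condition.

For any policy and any initial distribution, let
\[
y_T(s,a)=\frac1T\sum_{k<T}\Pr(s[k]=s,\ a[k]=a).
\]
Then $\bm y_T$ is a probability vector, and $\bm R(\bm y_T)$ is the expected average rate over $T$ intervals. The following two lemmas compare this rate with the LP value.

\begin{lemma}\label{lem:upper}
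The polytope $\Xc$ is non-empty, and $\bm q^\top\bm r\leq g(\bm q)$ for all $\bm r\in\Lambda$ and all $\bm q$.
\end{lemma}

\begin{lemma}\label{lem:frame}
There is a constant $C$, depending only on the MDP, such that for every $\bm q$, every policy that is non-trapping for $\bm q$, every initial state and every $T\geq1$,
\[
\big|\bm q^\top\bm R(\bm y_T)-g(\bm q)\big|\leq C\|\bm q\|_1/T.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Optimality of the frame-based policy}

Take any $\epsilon>0$ for which the set $\{\bm r:\bm 0\preceq\bm r\preceq r_{\max}\one,\ \bm r+\epsilon\one\in\Lambda\}$ is non-empty, and let $\bm r^{\rm opt}_\epsilon$ maximize $U$ on this set. Put
\[
B=\tfrac12\Big(\max_{s,a}\|\bm R(s,a)\|^2+Nr_{\max}^2\Big).
\]

\begin{theorem}\label{thm:main}
Suppose that the policy used in each frame $\tau$ is non-trapping for $\bm Q[\tau T]$. Then for all frame lengths $T\geq T_o=C/\epsilon$ and all $V>0$,
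\begin{equation}\label{eq:main}
\liminf_{J\to\infty}U\Big(\frac1J\sum_{k=0}^{J-1}E\big[\bm R^{\rm frame}[k]\big]\Big)\geq U(\bm r^{\rm opt}_\epsilon)-\frac{BT}{V}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm}.

\section{Actions in states of zero frequency}\label{sec:trap}

This section relates Theorem~\ref{thm:main} to the statement in \cite{OPR}, and is not used in its proof. In \cite{OPR} the frame policy is deterministic and is described as a solution of the MDP, but its actions outside $\Sc^*$ are left arbitrary. We first show that every such solution is covered.

\begin{proposition}\label{prop:cover}
Fix $\bm q$.

(a) Every optimal $\bm x^*$ yields a non-trapping policy if the actions outside $\Sc^*$ are drawn uniformly from $\Ac$. A suitable deterministic choice of these actions also works.

(b) A deterministic stationary policy is non-trapping for $\bm q$ if and only if it is average-optimal from all initial states, that is, $\bm q^\top\bm R(\bm y_T)\to g(\bm q)$ from each of them.
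\end{proposition}

The concentration property in \cite[Lemma 2]{OPR}, read as holding from every initial state, implies the convergence in (b). Theorem~\ref{thm:main} thus applies to every frame policy with the property on which the original proof rests. Not every choice of actions has that property.

\begin{proposition}\label{prop:example}
There are a three-user system, a linear utility, constants $\epsilon,r_{\max}>0$, and a choice of optimal LP solutions and of actions outside $\Sc^*$, such that all frame policies are deterministic and, for every $T$, the bound \eqref{eq:main} fails for all large $V$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Conclusions}

For non-trapping frame policies, the utility bound of \cite{OPR} follows from one linear-algebraic estimate and one drift inequality. The argument applies to any finite MDP with non-negative reward vectors. It shows that frames of length $O(1/\epsilon)$ suffice, although our constant $C$ can be exponentially large in the number of states.

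\appendices

\section{Proofs of Lemmas \ref{lem:upper} and \ref{lem:frame}}\label{app:lemmas}

Under any policy, $\sum_{s',a}P(s\mid s',a)\Pr(s[k]=s',a[k]=a)=\Pr(s[k+1]=s)$. Summing over $k<T$ gives
\begin{equation}\label{eq:bal}
(\partial\bm y_T)(s)=\frac{\Pr(s[0]=s)-\Pr(s[T]=s)}{T},\qquad\text{so}\qquad\|\partial\bm y_T\|_1\leq\frac2T.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Every subsequence of the probability vectors $\bm y_T$ has a limit point, which lies in $\Xc$ by \eqref{eq:bal}. Hence $\Xc$ is non-empty, and every throughput vector $\bm r$ equals $\bm R(\bm x)$ for some $\bm x\in\Xc$. This gives $\bm q^\top\bm r\leq g(\bm q)$, and the inequality passes to the closed convex hull.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
Let $\bm x^*$ be the optimal solution in the definition of non-trapping, and let $D\subseteq\Sc\times\Ac$ be its support.

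We first bound the time spent outside $D$. If $(s',a)\in D$ and $P(s\mid s',a)>0$, then $s\in\Sc^*$, because $\partial\bm x^*=\bm 0$. So after entering $\Sc^*$ the chain uses only state-action pairs in $D$. Let $M=|\Sc|$, and let $p$ be the smallest positive transition probability divided by $|\Ac|$. From any state, a shortest path of the chain to $\Sc^*$ has at most $M$ steps, each of probability at least $p$. Hence $\Pr(s[k]\notin\Sc^*)\leq(1-p^M)^{\lfloor k/M\rfloor}$. Summing over $k$, the mass of $\bm y_T$ outside $D$ is at most $H/T$, where $H=Mp^{-M}$.

Now consider the linear map
\[
L_D\bm z=\Big(\sum_{s,a}z(s,a),\ \ \partial\bm z,\ \ \big(z(s,a)\big)_{(s,a)\notin D}\Big).
\]
If $L_D\bm z=\bm 0$, then both vectors $\bm x^*\pm\eta\bm z$ lie in $\Xc$ for small $\eta>0$, and the optimality of $\bm x^*$ forces $\bm q^\top\bm R(\bm z)=0$.

Put $\bm w=\bm y_T-\bm x^*$. By \eqref{eq:bal} and the bound on the mass outside $D$, we have $\|L_D\bm w\|_1\leq(2+H)/T$. The pseudo-inverse $L_D^+$ satisfies $L_DL_D^+L_D=L_D$, so $\bm w-L_D^+L_D\bm w$ lies in the kernel of $L_D$. Therefore
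\[
\big|\bm q^\top\bm R(\bm y_T)-g(\bm q)\big|=\big|\bm q^\top\bm R(\bm w)\big|=\big|\bm q^\top\bm R(L_D^+L_D\bm w)\big|\leq\|\bm q\|_1R_{\max}\,\kappa\,\frac{2+H}{T},
\]
where $\kappa$ is the largest $\ell_1$ operator norm of $L_D^+$ over the finitely many sets $D\subseteq\Sc\times\Ac$. Take $C=R_{\max}\kappa(2+H)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

Let $\bm v=\bm r^{\rm opt}_\epsilon$. For a frame $\tau$, write $\bm q=\bm Q[\tau T]$, $\bm q'=\bm Q[(\tau+1)T]$ and $\bm r=\bm r^*[\tau]$, and let $\bar{\bm R}$ be the average service in the frame. Let $\mathcal F$ be the history at the start of the frame, including its first state and its policy. Since $T\geq C/\epsilon$, $\bm q\succeq\bm 0$ and $\bm v+\epsilon\one\in\Lambda$, Lemmas~\ref{lem:frame} and~\ref{lem:upper} give
\begin{equation}\label{eq:service}
\bm q^\top E[\bar{\bm R}\mid\mathcal F]\geq g(\bm q)-\epsilon\,\bm q^\top\one\geq\bm q^\top\bm v.
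\end{equation}

For $b,c\geq0$ we have $(x^++b-c)^+\leq(x-c)^++b$. Iterating \eqref{eq:queue} thus gives $\bm q'\preceq(\bm q-T\bar{\bm R})^++T\bm r$. We square this, using $(\bm q-T\bar{\bm R})^+\preceq\bm q$ in the cross term, to get
\[
\|\bm q'\|^2-\|\bm q\|^2\leq2BT^2+2T\bm q^\top(\bm r-\bar{\bm R}).
\]
After taking expectations, \eqref{eq:service} lets us replace $\bar{\bm R}$ by $\bm v$. Moreover $\bm q^\top(\bm r-\bm v)\leq V(U(\bm r)-U(\bm v))$ by \eqref{eq:arr}. Now sum over $\tau<t$ and apply Jensen's inequality. With $\bm\alpha_t=\frac1t\sum_{\tau<t}E[\bm r^*[\tau]]$, the result is
\begin{equation}\label{eq:key}
0\leq\frac{E\|\bm Q[tT]\|^2}{2VTt}\leq U(\bm\alpha_t)-U(\bm v)+\frac{BT}{V}.
\end{equation}
This shows that $U(\bm\alpha_t)\geq U(\bm v)-BT/V$. Since $U(\bm\alpha_t)\leq U(r_{\max}\one)$, it also shows that $E\|\bm Q[tT]\|=O(\sqrt t)$.

Finally, let $J\geq T$, $t=\lfloor J/T\rfloor$ and $\bm\sigma_J=\frac1J\sum_{k<J}E[\bm R^{\rm frame}[k]]$. By \eqref{eq:queue}, total arrivals are at most total service plus backlog, so $tT\bm\alpha_t\preceq J\bm\sigma_J+E[\bm Q[tT]]$. As $J-tT<T$, it follows that
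\[
\bm\alpha_t\preceq\bm\sigma_J+\delta_J\one,\qquad\text{where}\quad\delta_J=\frac{Tr_{\max}+E\|\bm Q[tT]\|}{J}\to0.
\]
By monotonicity, $U(\bm\sigma_J+\delta_J\one)\geq U(\bm v)-BT/V$. The vectors $\bm\sigma_J$ are bounded and $U$ is uniformly continuous on bounded sets, so \eqref{eq:main} follows.\hfill$\square$

\section{Proofs of Propositions \ref{prop:cover} and \ref{prop:example}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
(a) From any state, take one arbitrary action and then schedule each pair once. All records and the current coarse estimates are now fresh independent samples, so every state has positive probability. Thus each $s\notin\Sc^*$ has a path of positive probability to $\Sc^*$. Assign to $s$ the first action of a shortest such path. This action reduces the distance to $\Sc^*$ with positive probability, so the resulting policy is non-trapping. The uniform rule takes the same action with positive probability, so it is non-trapping too.

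(b) Lemma~\ref{lem:frame} gives one direction. Conversely, let the deterministic stationary policy $\pi$ be average-optimal from all initial states. Let $\mu$ be the average of the stationary distributions of its recurrent classes. Set $x^*(s,\pi(s))=\mu(s)$, with all other entries zero, so that $\bm x^*\in\Xc$. Starting from $\mu$ we have $\bm y_T=\bm x^*$ for all $T$, and hence $\bm q^\top\bm R(\bm x^*)=g(\bm q)$. So $\pi$ arises from the optimal solution $\bm x^*$. The set $\Sc^*$ consists of all recurrent states, and a finite chain reaches this set from every state.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $N=3$ and fix a unit row vector $\bm e$. Each channel equals $\pm\bm e$, with independent fair signs, and both estimates are exact. In the transmission scheme of \cite[Section II-C]{OPR}, take power budget $2$, both precoding matrices equal to $[\bm e^\dagger,\bm 0]$, both precoding vectors equal to $\bm e^\dagger$, and rateless coding. The noise covariance there is $\bm\Gamma={\rm diag}(2,1)$, and each row of the effective channel $\bm G$ is $(\pm1,0)$. So in every state each scheduled user gets the rate
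\[
\rho=\tfrac13\log\det\big(\bm I+\bm\Gamma^{-1}\bm G\bm G^\dagger\big)=\tfrac13\log\tfrac52.
\]
Take $U(\bm r)=r_1$, $r_{\max}=\rho$ and $\epsilon=\rho/4$. Alternating between the pairs $\{1,2\}$ and $\{1,3\}$ gives $(\rho,\rho/2,\rho/2)\in\Lambda$, so $U(\bm r^{\rm opt}_\epsilon)\geq3\rho/4$.

A record has four possible values. Let $m$ be the one with both signs positive. Given $\bm q$, choose a pair $a=\{i,j\}$ that maximizes $q_i+q_j$. Let $\bm x^*$ be the distribution in which the action is $a$, the other two records equal $m$, and the record of $a$ and the current estimates are independent and uniform. Then $\bm x^*\in\Xc$. It is optimal, because no action earns a weighted rate above $\rho(q_i+q_j)$. Outside $\Sc^*$, schedule the pair $\{2,3\}$.

With probability $9/16$, the set-up phase leaves the records of $\{1,2\}$ and $\{1,3\}$ both different from $m$. Such a state lies outside $\Sc^*$ for every $\bm q$. The pair $\{2,3\}$ is then scheduled and neither of these two records changes, so user~1 is never served. The left side of \eqref{eq:main} is therefore at most $7\rho/16$, and \eqref{eq:main} fails whenever $V>16BT/(5\rho)$.
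\end{proof}

\begin{thebibliography}{13}

\bibitem{MAT} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{OPR} W.~Ouyang, N.~Prasad and S.~Rangarajan, ``Exploiting hybrid channel information for downlink multi-user MIMO scheduling,'' arXiv:1303.4776, 2013.

\bibitem{JMMM} K.~Jagannathan, S.~Mannor, I.~Menache and E.~Modiano, ``A state action frequency approach to throughput maximization over uncertain wireless channels,'' in \emph{Proc. IEEE INFOCOM}, 2011.

\bibitem{CLM} G.~D. \c{C}elik, L.~B. Le and E.~Modiano, ``Dynamic server allocation over time varying channels with switchover delay,'' arXiv:1203.0696, 2012.

\bibitem{MT} S.~Mannor and J.~N. Tsitsiklis, ``On the empirical state-action frequencies in Markov decision processes under general policies,'' \emph{Math. Oper. Res.}, vol.~30, pp.~545--561, 2005.

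\bibitem{Put} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{NS} M.~J. Neely and S.~Supittayapornpong, ``Stochastic optimization for Markov modulated networks with application to delay constrained wireless scheduling,'' arXiv:0905.4757.

\bibitem{Cheung} W.~C. Cheung, ``Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards,'' arXiv:1905.06466, 2019.

\bibitem{BVW} S.~Bhambay, T.~Vasantam and N.~Walton, ``Markov decision processing networks,'' arXiv:2509.24541, 2025.

\bibitem{Derman} C.~Derman, \emph{Finite State Markovian Decision Processes}. Academic Press, 1970.

\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.

\bibitem{FS} J.~A. Filar and T.~A. Schultz, ``Communicating MDPs: Equivalence and LP properties,'' \emph{Oper. Res. Lett.}, vol.~7, 1988.

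\bibitem{Neely} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\end{thebibliography}

\end{document}
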